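\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\sE}{\mathsf E}
\newcommand{\sP}{\mathsf P}
\newcommand{\ii}{\mathrm i}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}

\begin{document}

\begin{center}
{\bf FINITE $P$ CORRECTIONS FOR THE DILUTE DERRIDA MODEL:\\ TWO THRESHOLDS OF ORDER $\ln N$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}
We study the spin-glass phase of the Derrida model with $N$ spins and $\alpha N$ symmetric $\pm1$ couplings of order $P$, for fixed $\alpha>1$ and $3\le P\le N/2$. The random energy formula for the mean free energy, with its logarithmic term, holds up to $O(1)$ if and only if $P\ge P_1-O(1)$, where $P_1$ is explicit and of order $\ln N$. At positive temperature and for $P\ge(\frac12+\epsilon)P_1$ we find the limit law of the free energy. In this range a second, lower threshold separates bounded fluctuations from growing Gaussian ones. At $T=0$ we find the law of the ground state energy for $P\ge P_1-O(1)$.

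\section{Introduction}

For large $P$ the $P$-spin glass turns into Derrida's random energy model (REM) \cite{D}. Its dilute version is the code of Sourlas \cite{S}.

The model is as follows. Fix a rational $\alpha>1$ and let $M=\alpha N$ be an integer. The graph $G$ consists of $M$ independent uniform $P$-element subsets $S_a$ of $\{1,\dots,N\}$, where $3\le P=P(N)\le N/2$. The couplings $\tau_a$ are independent symmetric signs. With $\sigma_S=\prod_{i\in S}\sigma_i$,
\begin{equation}
-H(\sigma)=X(\sigma)=\sum_{a=1}^M\tau_a\sigma_{S_a},\qquad Z=\sum_{\sigma\in\{\pm1\}^N}e^{\beta X(\sigma)} .
\end{equation}
Two of the sets coincide with probability at most $M^2/\binom NP$, so our theorems also hold if the sets are required to be distinct.

In coding language, $(M-\max X)/2$ is the distance from a random word to the code. It is also the least number of violated equations in random $P$-XORSAT.

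The critical inverse temperature $b$ of the corresponding REM is given by
\begin{equation}\label{b}
\alpha(b\tanh b-\ln\cosh b)=\ln2 .
\end{equation}
We put $t=\tanh b$ and $s=1/\cosh b$. Allakhverdyan and Saakian \cite{AS} treated the $2^N$ energies as independent and found, for $\beta>b$,
\begin{equation}\label{as}
\beta^{-1}\E\ln Z=tM-\frac{\ln N}{2b}+O(1).
\end{equation}
They noted that configurations differing in one spin have correlation $1-2P/N$, which vanishes at $P=N/2$. They named the neglected effects ``finite $P$ corrections'' and left them aside.

We ask how small $P$ can be before (\ref{as}) fails, and what replaces it.

Earlier work on this model concerns the term of order $N$ at fixed $P$. Bounds on the ground state energy are given in \cite{MW,DWR,KU}, and the M\'ezard--Parisi formula for even $P$ is proved in \cite{Pa}. Using the cavity method, Ciliberti and M\'ezard \cite{CM} predicted a correction per spin of order $P^{1/2}e^{-\alpha(1-s)P}$ at $T=0$. This exponent, and the $T=0$ form of our function $\psi$ below, are theirs. In our regime, where $P$ grows with $N$, the prefactor is $P^{-1/2}$.

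Accuracy $O(1)$ is known for the Gaussian REM \cite{BKL} and the spherical ground state \cite{SZ}. It is also known for some models on random regular graphs \cite{DSS,NSS}, where the degrees do not fluctuate. We know of no result of this accuracy for the present model.

In this work we find two thresholds,
\begin{equation}
P_1=\frac{\ln N-\frac12\ln\ln N}{\alpha(1-s)},\qquad P_2=\frac{\ln N-\ln\ln N}{\alpha(1-s^2)} .
\end{equation}
For $b<\beta\le\infty$, formula (\ref{as}) holds if and only if $P\ge P_1-O(1)$ (Theorem 2). For such $P$ we also find the law of the ground state energy (Theorem 3).

For $b<\beta<\infty$ we find the law of $\ln Z$ (Theorem 1) in the wider range
\begin{equation}\label{range}
\Big(\frac12+\epsilon\Big)\frac{\ln N}{\alpha(1-s)}\le P\le\frac N2 ,
\end{equation}
with fixed $0<\epsilon<1/10$. For small $\epsilon$ this range contains $P_2$. Here the finite $P$ correction is, up to a tight term, an explicit sum over the degrees of the spins. The fluctuations of $\ln Z$ are bounded for $P\ge P_2-O(1)$. They grow and are Gaussian when $P_2-P\to\infty$.

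\section{Derivation of independent clusters at finite $P$}

In Sections 2--4 we assume (\ref{range}) and $b<\beta<\infty$, and we put $m=b/\beta$. The positive constants $c,C$ do not depend on $N$ or $P$, and $N$ is large.

For even $P$ we identify $\sigma$ with $-\sigma$ and set $\nu=2$. For odd $P$ we set $\nu=1$. Let
\[
F=F_\beta=\frac1\beta\ln\frac Z\nu,\qquad y_N=tM-\frac1b\ln\big(\nu s\sqrt{2\pi M}\big),\qquad \kappa=Ne^{-\alpha(1-s)P}\le N^{1/2-\epsilon}.
\]
We use the scales $\Delta=N^{(1+\epsilon)/2}$, $r=N^{3/5}$ and $q_0=N^{-1/5}$. With $\eta_a(\sigma)=\tau_a\sigma_{S_a}$, equation (\ref{b}) gives
\begin{equation}\label{tilt}
e^{b(X(\sigma)-tM)}=2^{-N}\prod_a\big(1+t\eta_a(\sigma)\big).
\end{equation}

For $\rho\in\{\pm1\}^N$ with $n$ minus signs, put $q(\rho)=1-2n/N$ and $K(\rho)=\E\rho_{S_1}=1-2\pi_n$. In Appendix A we check that, for fixed $L$ and small fixed $\delta$,
\begin{gather}
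|K|\le e^{-P(1-q^2)/4},\qquad |K|\le C_L(|q|+q_0)^L,\label{K}\\
\binom Nn e^{-(1-s)M\pi_n}\le(\sqrt N/n)^n+e^{-2n}\qquad(1\le n\le\delta N).\label{om}
\end{gather}
We also check that $\pi_n\ge c$ when $P$ is odd and $n\ge N/2$.

\subsection*{Clusters}

Call $\sigma$ \emph{high} if $|X(\sigma)-tM|\le\Delta$. For a tuple $(\sigma^1,\dots,\sigma^j)$ write $\sigma^J=\prod_{l\in J}\sigma^l$. Call the tuple \emph{generic} if $|q(\sigma^J)|\le q_0$ for every nonempty $J$ of even size. Let $T_j$ be the number of generic $j$-tuples of high configurations.

Fix a generic tuple and write $\eta^l_a=\eta_a(\sigma^l)$. Let $Q$ be the law under which the pairs $(S_a,\tau_a)$ are independent, with density proportional to $\prod_l(1+t\eta_a^l)$. By (\ref{K}) each normalizing factor is $1+O(N^{-2})$. So by (\ref{tilt}),
\begin{equation}\label{PQ}
d\Pp\le Ce^{jb\Delta}2^{-jN}dQ\quad\hbox{on the event that all $\sigma^l$ are high.}
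\end{equation}
Let us count, on this event, the further high configurations $\sigma$. Write $\eta_a=\eta_a(\sigma)$. Up to $O(N^{-2})$,
\begin{equation}\label{mom}
\E_Q\eta^l_a=t,\qquad \E_Q\eta_a=\sum_{|J|\ \rm odd}t^{|J|}K(\sigma\sigma^J),\qquad
\E_Q\eta_a\eta_a^l=\sum_{|J|\ \rm odd}t^{|J\triangle\{l\}|}K(\sigma\sigma^J).
\end{equation}
Let $q=1-2n/N$ be the maximum of $|q(\sigma\sigma^J)|$ over sets of odd size, and let $J$ attain it. There are three cases.

(i) $n\ge\delta N$. By (\ref{tilt}) and (\ref{K}),
\[
Q(\sigma\hbox{ high})\le e^{b\Delta}2^{-N}(1+t\E_Q\eta_a)^M\le Ce^{b\Delta}2^{-N}e^{Nq^2/4}.
\]
At most $2^{j+N}e^{-Nq^2/2}$ configurations have a given $q$. The expected count is therefore at most $e^{C\Delta}$, and its part with $q>q_0$ is at most $e^{-cr}$.

In the other two cases $n<\delta N$. Every other odd set $J'$ then has $|q(\sigma\sigma^{J'})|\le2n/N+q_0$. Its terms in (\ref{mom}) are $O(e_n)$, where $e_n=(n/N)^{10}+N^{-2}$.

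(ii) $|J|\ge3$. Then $\E_Q\eta_a\le t^3+C\delta^{10}$. Hence $Q(\sigma\hbox{ high})\le e^{-cN}$, with $c$ independent of small $\delta$. For small $\delta$ the expected count is exponentially small in $N$.

(iii) $J=\{l\}$. Then $\sigma$ differs from $\sigma^l$ in $n'$ spins, where $n'=n$ or, for odd $P$ only, $n'=N-n$. The moments (\ref{mom}) determine the law of $(\eta_a^l,\eta_a)$, and they give
\[
\E_Qe^{-b(\eta_a^l-\eta_a)/2}=1-(1-s)\pi_{n'}+O(e_n).
\]
If both configurations are high, then $\sum_a(\eta^l_a-\eta_a)/2\le\Delta$. For small $\delta$ this has probability at most $\exp(b\Delta+n+1-(1-s)M\pi_{n'})$. The count with $n'=N-n$ is exponentially small in $N$. By (\ref{om}) the count with $n'=n$ is at most $e^{C\Delta}$, and its part with $n>r$ is at most $e^{-cr}$.

Fix $k$. Let $\cE$ be the following event: for $j\le k$ and every generic $j$-tuple of high configurations, each high $\sigma$ either extends the tuple to a generic one or lies within distance $r$ of a member. Summing (\ref{PQ}) over tuples and using $\Delta=o(r)$, we get
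\[
\Pp(\cE^c)\le e^{-cr},\qquad \E\,T_jT_1\le e^{C\Delta}.
\]
Since $T_j\le T_1^j$, we have $\E[T_j;\cE^c]\le x^j\Pp(\cE^c)+e^{C\Delta}/x$ for every $x>0$. We take $x=e^{(C+1)\Delta}$. Finally, a pair at distance at most $2r$ is not generic. We have proved:

\begin{lemma}
On $\cE$ the high configurations split into clusters of diameter at most $r$. A tuple of at most $k$ of them is generic exactly when its members lie in different clusters. Moreover $\Pp(\cE^c)\le e^{-cr}$, and $\E[T_j;\cE^c]\le2e^{-\Delta}$ for $j\le k$.
\end{lemma}

\subsection*{Factorization}

For $\eta\in\{\pm1\}^M$ and a set $A$ of spins define
\[
X=\sum_a\eta_a,\qquad h_A=\sum_{a:\,|S_a\cap A|\ \rm odd}\eta_a,\qquad R=\frac1\beta\ln\sum_{|A|\le r}e^{-2\beta h_A}\ \ge0 .
\]
At $\eta=\eta(\sigma)$, the number $e^{\beta(X+R)}$ is the partition function of the ball of radius $r$ about $\sigma$.

Let $\sE_p$ and $\sP_p$ refer to independent signs $\eta_a$ of mean $p$, with $G$ fixed. Put
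\[
\Lambda^*=-\ln\sE_te^{(b-\beta)R}.
\]
This corresponds to the usual one-step weighting of a cluster by the $m$-th power of its partition function, as in \cite{NSS}.

Let the level $y$ be either a nonrandom number, or such a number minus $\Lambda^*/b$. Put
\[
\Psi(x)=1-\exp(-e^{\beta x}),\qquad f(\eta)=e^{-\beta R}\,\Psi(X+R-y)\le1 .
\]
Let $W_j$ be the sum of $\prod_lf(\eta(\sigma^l))$ over generic $j$-tuples of high configurations. Write $W=W_1$ and $\mu=\E[W\mid G]$. Let $\vartheta=1/(\theta_0+\theta_1\mu)$, with constants $\theta_0\ge0$ and $\theta_1>0$. We want to calculate $\E\,\vartheta^jW_j$.

Fix a generic tuple. Given $G$, the vectors $\eta^1,\dots,\eta^j$ have the density
\begin{equation}\label{dens}
\prod_a\Big(\sum_{|J|\ \rm even}\sigma^J_{S_a}\prod_{l\in J}\eta^l_a\Big)
\end{equation}
with respect to the uniform law. Each factor is nonnegative. We remove the factors one at a time, as in Lindeberg's method.

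Fix $a$, the vectors $\eta^l$, and all sets except $S_a$. Put $\Phi=\sum_l\ln(\vartheta f(\eta^l))$. We claim that
\begin{equation}\label{lind}
\big|\E_{S_a}[\rho_{S_a}e^\Phi]\big|\le CN^{-3}\,\E_{S_a}e^\Phi\qquad\hbox{whenever }|q(\rho)|\le q_0 .
\end{equation}

Take $L=15$, write $S_a=S'\cup\{i_1,\dots,i_L\}$, and fix $S'$. The factor of $e^{-2\beta h_A}$ coming from $a$ is an affine function of $(-1)^{|A\cap S_a|}$. For $\omega\in[0,1]^L$ replace this sign by
\[
(-1)^{|A\cap S'|}\prod_{l=1}^L\big(1-2\omega_l\mathbf 1\{i_l\in A\}\big)\in[-1,1].
\]
All our quantities become functions of $\omega$ and $(i_1,\dots,i_L)$, with their true values at $\omega=(1,\dots,1)$.

Call such a function \emph{flat} if it has two properties. First, it does not depend on $i_l$ when $\omega_l=0$. Second, for each nonempty $J\subset\{1,\dots,L\}$, its derivative $\partial_J=\prod_{l\in J}\partial/\partial\omega_l$ is bounded in modulus by a function $Y_J$ of $(i_l)_{l\in J}$ alone. Here we require that $Y_J\le C$, and that the mean of $Y_J$ over independent uniform indices is at most $C(r/N)^{|J|}$.

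The logarithm of the interpolated $e^{-2\beta h_A}$ is flat, with $Y_J=C\prod_{l\in J}\mathbf 1\{i_l\in A\}$. Flatness is preserved by the following operations.
\begin{itemize}
\item Fixed linear combinations.
\item Composition with a function whose derivatives of orders $1,\dots,L$ are bounded, such as $\ln\Psi$. Indeed, the chain rule gives a sum over partitions of $J$, and different blocks involve independent indices.
\item Passing from a uniformly flat family $(\Phi_x)$ to $\ln U$, where $U=\sum_xc_xe^{\Phi_x}$ and $c_x\ge0$. Indeed, the weights $c_xe^{\Phi_x}/U$ are within a constant factor of their values at $\omega=0$, which do not depend on the indices. So each $\partial_JU/U$ has a bound of the required kind, and $\partial_J\ln U$ is a combination of products of these over partitions of $J$.
\end{itemize}
Hence $R$, $\Lambda^*$, $\ln f$, $\ln\mu$, $\ln\vartheta$ and $\Phi$ are flat, uniformly in the nonrandom part of $y$. Following the same operations, we see that any change of $S_a$ changes $\Phi$ by at most $C$.

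Now expand
\[
e^{\Phi(1,\dots,1)}=\sum_J\int_{[0,1]^J}\partial_Je^\Phi(\omega_J,0)\,d\omega_J .
\]
The term $J$ depends only on $(i_l)_{l\in J}$, and its mean modulus is at most $C(r/N)^{|J|}e^{\Phi(0)}$. Drawing distinct indices outside $S'$ only changes $C$.

By Hoeffding's inequality for sampling without replacement, the mean of $\rho$ outside $S'$ has modulus at most $2q_0$, except with probability $e^{-cr}$. In that case averaging $\prod_{l\notin J}\rho_{i_l}$ gives a factor $O(q_0^{L-|J|})$, by (\ref{samp}). Since $r/N\le q_0$ and $q_0^L=N^{-3}$, this proves (\ref{lind}).

So removing all $M$ factors of (\ref{dens}) costs a relative error $O(N^{-2})$. After that the $\eta^l$ are independent and uniform. All but a fraction $e^{-cr}$ of tuples are generic. We have proved:

\begin{lemma}
For fixed $j$, uniformly in the nonrandom part of $y$,
\[
\E\,\vartheta^jW_j=\big(1+O(N^{-2})\big)\,\E(\vartheta\mu)^j .
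\]
\end{lemma}

\subsection*{The generating function}

Suppose that $\mu$ is tight and that $y\ge tM-\sqrt N$ with probability tending to one. Let $\varphi(z)=(1-e^{-z})/z$. This function decreases, $|(\ln\varphi)'|\le1$, and
\begin{equation}\label{fphi}
f=e^{\beta(X-y)}\varphi\big(e^{\beta(X+R-y)}\big).
\end{equation}
For a cluster $\cC$ put $z_\cC=\sum_{\sigma\in\cC}e^{\beta(X(\sigma)-y)}$ and $W_\cC=\sum_{\sigma\in\cC}f(\eta(\sigma))$. On $\cE$, the ball of radius $r$ about a point of $\cC$ contains $\cC$ and no other high configuration. Hence $W_\cC\le1-e^{-z_\cC}$.

By (\ref{tilt}) and Markov's inequality, $\sum_\sigma e^{bX}\le Ne^{btM}$ with probability tending to one. The configurations which are not high then contribute at most $Ne^{\beta tM-(\beta-b)\Delta}=o(e^{\beta y})$ to $Z$. So $W_\cC=(1-o(1))(1-e^{-z_\cC})$, uniformly in $\cC$. As $W=\sum W_\cC$ is tight,
\[
\exp(-e^{\beta(F-y)})-\prod_\cC(1-W_\cC)\to0\quad\hbox{in probability.}
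\]

Take $\vartheta=1/(1+\theta_1\mu)$. On $\cE$ the Bonferroni inequalities give
\[
\Big|\prod_\cC(1-\vartheta W_\cC)-\sum_{j<k}\frac{(-\vartheta)^jW_j}{j!}\Big|\le\frac{\vartheta^kW_k}{k!}.
\]
We have $\vartheta\mu\le1/\theta_1$. By Lemmas 1 and 2, the mean of this product on $\cE$ is within $2\theta_1^{-k}/k!+o(1)$ of $\E e^{-\vartheta\mu}$.

Replacing $\vartheta$ by $1$ changes each of these two means by at most $\E\min(1,\theta_1\mu^2)$. Letting $N\to\infty$, then $k\to\infty$, then $\theta_1\to0$, we obtain:

\begin{lemma}
If $\mu$ is tight and $\Pp(y\ge tM-\sqrt N)\to1$, then
\[
\E\exp(-e^{\beta(F-y)})=\E e^{-\mu}+o(1).
\]
\end{lemma}

\section{Weak spins}

We now calculate $\mu$ for a fixed typical graph. Write $h_i=h_{\{i\}}$, and let $d_i$ be the number of sets containing $i$. Put
\[
\ell(h)=\frac1\beta\ln(1+e^{-2\beta h}),\qquad w(h)=e^{(b-\beta)\ell(h)},\qquad z_k=b+\ii\pi k,\qquad \gamma_k=\frac{\Gamma(1-z_k/\beta)}{z_k}.
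\]
With $h$ a sum of $d$ independent signs of mean $t$, define
\begin{equation}\label{psi}
\psi(d)=-\ln\sE_tw(h),\qquad \chi_k(d)=e^{\psi(d)}\sE_te^{(z_k-\beta)\ell(h)},\qquad \Lambda=\sum_{i=1}^N\psi(d_i).
\end{equation}
The function $R$ decreases in $\eta$. We will use Harris' inequality \cite{H}: under a product law, increasing functions are nonnegatively correlated.

\subsection*{Removing the energy constraint}

Put $t_\pm=t\pm2\Delta/M$ and $t_0=t-\Delta/M$. Let $U\ge0$ be an increasing function of $\eta$. Its mean $\bar U(x)$ on the slice $X=x$ increases in $x$. For $|x-tM|\le\Delta$ this gives
\[
\sE_{t_+}U\ge(1-o(1))\bar U(x),\qquad \sE_{t_-}U\le\bar U(x)+\sE_{t_-}[U;X>t_0M].
\]
On $\{X>t_0M\}$ we have $d\sP_{t_-}/d\sP_{t_0}\le e^{-cN^\epsilon}$.

For each $x$ apply this to $U=e^{-\beta R}\Psi(x+R-y)$, which increases in $\eta$ by (\ref{fphi}). Summing over $x$ with the help of (\ref{tilt}), we get for every $G$
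\begin{equation}\label{sand}
\mu_{t_-}-e^{-cN^\epsilon}\mu_{t_0}\le\mu\le(1+o(1))\mu_{t_+},\qquad \mu_p=e^{b(y_N-y)}\,\sE_p\big[e^{(b-\beta)R}I(R)\big],
\end{equation}
where
\[
I(R)=s\sqrt{2\pi M}\sum_{|x-tM|\le\Delta}\sP_t(X=x)\,e^{-b(x+R-y)}\Psi(x+R-y).
\]
By the local limit theorem for the binomial law, $I\le C$ always. If $R+|y-tM|=o(\sqrt N)$, then $I(R)=\Theta(M+R-y)+o(1)$, where
\begin{equation}\label{Theta}
\Theta(x)=2\sum_{n\in\mathbb Z}e^{-b(x+2n)}\Psi(x+2n)=\sum_{k\in\mathbb Z}\gamma_ke^{\ii\pi kx}.
\end{equation}
The second form follows from $\int e^{-z_kx}\Psi(x)\,dx=\gamma_k$. The function $\Theta$ is smooth, positive and periodic.

\subsection*{Reduction to single spins}

Write $i\sim j$ if $i\ne j$ lie in a common $S_a$. Connected sets and distances between spins refer to this relation. Put $g_i=\min(1,e^{-bh_i})$ and
\[
B=\sum_{A\ {\rm connected},\ 2\le|A|\le r}e^{-bh_A}+\sum_{1\le{\rm dist}(i,j)\le2}g_ig_j+N^{-1/2}\sum_ie^{-bh_i}.
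\]
This function decreases in $\eta$. Let $s'=\sE_{t_-}e^{-b\eta_1}=s+O(\Delta/N)$. Call $G$ \emph{good} if
\begin{equation}\label{good}
\sE_{t_-}B\le N^{-\epsilon/2},\qquad \sum_i(1+d_i)s'^{\,d_i}\le N^{1/2-3\epsilon/4}.
\end{equation}
By Appendix A, $G$ is good with probability at least $1-N^{-c}$. Let $G$ be good, $t_-\le p\le t_+$ and $|y-tM|\le N^{(1-\epsilon)/2}$.

Put $R_0=\sum_i\ell(h_i)$, so that $R_0\le C\sqrt NB$. When $B<1$,
\begin{equation}\label{RR}
(1-B)e^{\beta R_0}\le e^{\beta R}\le e^{\beta R_0+B}.
\end{equation}
For the upper bound, note that $h_A$ is additive over the components of $A$. Each connected set occurring in $B$ has $h_A>0$, and so $e^{-2\beta h_A}\le e^{-bh_A}$.

For the lower bound, choose $A$ with probability $e^{-\beta R_0}\prod_{i\in A}e^{-2\beta h_i}$. The spins are included independently, with probabilities at most $g_i$. With probability at least $1-B$, the set has size at most $r$ and contains no adjacent pair. For such a set $h_A=\sum_{i\in A}h_i$.

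The event $\{B>N^{-\epsilon/4}\}$ is decreasing and has probability at most $N^{-\epsilon/4}$. The weights $e^{(b-\beta)R}$ and $e^{(b-\beta)R_0}$ are increasing. By Harris' inequality the event carries at most a fraction $N^{-\epsilon/4}$ of the mean of either weight, however small that mean is. Together with (\ref{RR}) this gives
\begin{equation}\label{red}
\sE_p\big[e^{(b-\beta)R}I(R)\big]=\sum_k\gamma_ke^{\ii\pi k(M-y)}\sE_pe^{(z_k-\beta)R_0}+o(1)\,\sE_pe^{(b-\beta)R_0}.
\end{equation}
It also gives $\sE_pe^{(b-\beta)R}=(1+o(1))\sE_pe^{(b-\beta)R_0}$.

\subsection*{The product over spins}

We adapt the Boppana--Spencer proof of Janson's inequality \cite{BS} to complex weights. Fix $k$, and let a bar denote $\sE_p$. Put $U_i=e^{(z_k-\beta)\ell(h_i)}$ and $w_i=|U_i|=w(h_i)$. Then $w_i\le1$ is increasing, $\bar w_i\ge1/4$, and $|U_i-1|\le Cg_i$.

By Harris' inequality $\bar g_i\bar g_j\le\sE_pg_ig_j$. So for each spin $n$ the number $x=\sum_{j\sim n}\bar g_j$ satisfies $x^2\le x+\sE_pB$. Hence $x\le2$, and $\prod_{j\sim n}\bar w_j\ge c$.

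Put $V_n=\sE_p\prod_{i\le n}U_i$ and $V^0_n=\sE_p\prod_{i\le n}w_i$. Split $\prod_{i<n}U_i=\Pi'\Pi''$ into the neighbours of $n$ and the rest. Since $U_n$ is independent of $\Pi''$,
\begin{align*}
|V_n-\bar U_nV_{n-1}|&=\big|\sE_p[(U_n-\bar U_n)(\Pi'-1)\Pi'']\big|\\
&\le C\sum_{j\sim n}\sE_p[(g_n+\bar g_n)g_j]\;\sE_p|\Pi''|\ \le\ CV^0_{n-1}\sum_{j\sim n}\sE_pg_ng_j .
\end{align*}
Both inequalities use Harris' inequality.

The last sums add up, over $n$, to at most $\sE_pB=o(1)$. The case $k=0$ therefore gives $V_n^0=(1+o(1))\prod_{i\le n}\bar w_i$, uniformly in $n$. Telescoping then gives
\[
V_N=\prod_i\bar U_i+o(1)\prod_i\bar w_i .
\]

We may replace $p$ by $t$ in these products. Indeed $|\partial_p\bar U_i|\le Cd_is'^{\,d_i}$, so by (\ref{good}) the total change of the factors is $O(N^{-\epsilon/4})$.

Insert the result in (\ref{red}) and (\ref{sand}), using $\sum|\gamma_k|<\infty$. We obtain:

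\begin{lemma}
Uniformly over good $G$ and $|y-tM|\le N^{(1-\epsilon)/2}$, we have $\Lambda^*=\Lambda+o(1)$ and
\[
\mu=e^{b(y_N-y)-\Lambda}\Big(\sum_k\gamma_ke^{\ii\pi k(M-y)}\prod_i\chi_k(d_i)+o(1)\Big).
\]
\end{lemma}

The sum over $k$ is an average of values of $\Theta$, so it lies between two positive constants. Also $\psi(d)\le Cs^d$, so $\Lambda\le CN^{1/2-3\epsilon/4}$ for good $G$.

\section{Spin-glass phase}

It remains to average over the degrees. Define
\[
D(z)=\sum_{h\in\mathbb Z}e^{bh}\big(1-e^{(z-\beta)\ell(h)}\big),\qquad {\rm Re}\,z=b .
\]
Let $D_0,D_1>0$ be the parts of $D(b)$ coming from even and odd $h$. The two scaling variables are
\begin{equation}
\lambda=\frac{Ne^{-\alpha(1-s)P}}{\sqrt{2\pi\alpha sP}},\qquad v=\frac{D_0^2+D_1^2}{\pi\alpha s^2P}\,Ne^{-\alpha(1-s^2)P}.
\end{equation}
Here $\lambda$ is bounded exactly when $P\ge P_1-O(1)$, and $v$ is bounded exactly when $P\ge P_2-O(1)$.

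For $P>\ln^2N$ the quantities $\lambda$, $v$ and $\E\sum_is^{d_i}$ are smaller than any power of $N$. Then $\Lambda\to0$ and $\prod_i\chi_k(d_i)\to1$ in probability. So in the estimates below we take $P\le\ln^2N$.

A sum $h$ of $d$ signs has $\sP_t(h)=s^de^{bh}\sP_0(h)$. By dominated convergence, as $d\to\infty$,
\begin{equation}\label{asy}
1-\sE_te^{(z-\beta)\ell(h)}=s^d\sqrt{\frac2{\pi d}}\Big(\sum_{h\equiv d\ ({\rm mod}\ 2)}e^{bh}\big(1-e^{(z-\beta)\ell(h)}\big)+o(1)\Big).
\end{equation}
The degree $d_1$ is binomial with parameters $M$ and $P/N$, so $\E s^{jd_1}\sim e^{-\alpha(1-s^j)P}$. After weighting by $s^{jd_1}$ it is binomial with mean asymptotic to $\alpha s^jP$, and its parity is asymptotically uniform. Hence
\begin{equation}\label{means}
\begin{gathered}
\E\Lambda\sim D(b)\lambda,\qquad \E\sum_i(1-\chi_k(d_i))=\lambda\big(D(z_k)-D(b)+o(1)\big),\\
N\E\psi(d_1)^2\sim v,\qquad N\E\psi(d_1)^3=o(v),\qquad N\E s^{2d_1}\le\lambda N^{-c}.
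\end{gathered}
\end{equation}

The indicators of a uniform $P$-set are negatively associated. So are the degrees, being sums of independent such vectors \cite{JP}. A real function of size $O(s^d)$ is a difference of two decreasing functions of size $O(s^d)$. Its sum over the degrees therefore has variance at most $C\lambda N^{-c}$.

This applies to $\Lambda$ and to $\sum_i(1-\chi_k(d_i))$. Also $\E\sum_i|1-\chi_k(d_i)|^2\le C\lambda N^{-c}$. For bounded $\lambda$ we conclude that, in probability,
\begin{equation}\label{lb}
e^{-\Lambda}\prod_i\chi_k(d_i)-e^{-\lambda D(z_k)}\to0 .
\end{equation}

For $k\ne0$ we have ${\rm Re}\,D(z_k)-D(b)=\sum_he^{bh}w(h)(1-\cos\pi k\ell(h))>0$. We use the bound $|\chi|^2\le\exp(-2{\rm Re}(1-\chi)+|1-\chi|^2)$. For $\lambda\to\infty$ it gives, in probability,
\begin{equation}\label{li}
\prod_i\chi_k(d_i)\to0\qquad(k\ne0).
\end{equation}

Next we find the law of $\Lambda$. Symmetrizing in $h$ gives
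\begin{equation}\label{sym}
e^{-\psi(d)}=\tfrac12s^d\,\sE_0(2\cosh\beta h)^m .
\end{equation}
The function $(\cosh\beta+x\sinh\beta)^m+(\cosh\beta-x\sinh\beta)^m$ is concave and even on $[-1,1]$. So it is at least $2\cosh b$. Taking $x=\tanh\beta h$ shows that $\psi(d+1)\le\psi(d)$.

Thus the variables $\psi(d_i)$ are negatively associated, and ${\rm Var}\,\Lambda\le(1+o(1))v$. For such variables Newman's inequality \cite{N} states that
\[
\Big|\E e^{\ii x\Lambda}-\prod_i\E e^{\ii x\psi(d_i)}\Big|\le x^2\sum_{i<j}|{\rm Cov}(\psi(d_i),\psi(d_j))| .
\]
Since $Cs^d-\psi(d)$ also decreases, each term is at most $C|{\rm Cov}(s^{d_1},s^{d_2})|$. This is $O(\kappa^2P/N^3)$, because
\[
\E s^{d_1+d_2}=\Big(1-2(1-s)\frac PN+(1-s)^2\frac{P(P-1)}{N(N-1)}\Big)^M .
\]
So the sum of covariances tends to zero, as does $N(\E\psi(d_1))^2$. By (\ref{means}) and Lyapunov's theorem, $(\Lambda-\E\Lambda)/\sqrt v$ is asymptotically standard normal whenever $v\ge c$.

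Now we apply Lemmas 3 and 4 at three levels, with $u$ bounded.
\begin{itemize}
\item Take $y=y_N-\Lambda^*/b+u$. For good $G$ we have $ce^{-bu}\le\mu\le Ce^{-bu}$, which gives (a) below. If $\lambda\to\infty$, then $\mu\to\gamma_0e^{-bu}$ by (\ref{li}).
\item Take $y=y_N+u$, with $\lambda$ bounded. Then (\ref{lb}) gives (b).
\item Take $y=y_N-\E\Lambda/b+u$, with $\lambda\to\infty$ and $v\to v_\infty<\infty$. Then $\mu$ converges in law to $\gamma_0\exp(-bu-\sqrt{v_\infty}\,\mathcal N)$, with $\mathcal N$ standard normal.
\end{itemize}
The case $v\to\infty$ follows from (a) and the normal limit for $\Lambda$. By the continuity theorem for Laplace transforms we have proved:

\begin{theorem}
Let $\alpha>1$ and $b<\beta<\infty$, and let $P$ satisfy (\ref{range}).

(a) The variables $F-y_N+\Lambda/b$ are tight.

(b) If $\lambda$ is bounded, then uniformly for bounded $u$,
\begin{gather*}
\E\exp\big(-e^{\beta(F-y_N-u)}\big)=e^{-\phi_N(u)}+o(1),\\
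\phi_N(u)=\sum_{k\in\mathbb Z}\frac{\Gamma(1-z_k/\beta)}{z_k}\exp\big(-z_ku+\ii\pi k(M-y_N)-\lambda D(z_k)\big).
\end{gather*}

(c) If $\lambda\to\infty$, then $\E\Lambda\sim D(b)\lambda$, and $F-y_N+\Lambda/b$ converges in law to $\xi$. Here $e^{\beta\xi}$ is the positive stable variable with Laplace transform $\exp(-\Gamma(1-m)x^m/b)$. With $\mathcal N$ standard normal and independent of $\xi$,
\begin{align*}
F-y_N+\E\Lambda/b&\ \Rightarrow\ \xi+\sqrt{v_\infty}\,\mathcal N/b&&\hbox{if }v\to v_\infty<\infty,\\
(F-y_N+\E\Lambda/b)/\sqrt v&\ \Rightarrow\ \mathcal N/b&&\hbox{if }v\to\infty .
\end{align*}
\end{theorem}

The terms $k\ne0$ in (b) come from the lattice of energy values. They are present even at $P=N/2$, and the weak spins damp them as $\lambda$ grows.

There is a probabilistic form of (b). Let $\zeta=\sum_h\ell(h)n_h$, where the $n_h$ are independent Poisson variables with means $\lambda e^{bh}w(h)$. Then (\ref{Theta}) gives
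\begin{equation}\label{cp}
\phi_N(u)=e^{-bu-\lambda D(b)}\,\E\,\Theta(M-y_N-u+\zeta).
\end{equation}
In particular $\phi_N$ decreases and is of order $e^{-bu}$.

\section{Mean free energy}

Formula (\ref{as}) concerns the mean, so we need tail bounds. First let $\beta<\infty$. For every $P$, (\ref{tilt}) and the bound $\sP_t(X=x)\le C/\sqrt M$ give
\begin{equation}\label{up}
\Pp(F\ge y_N+u)\le\sum_\sigma\E\min\big(1,e^{\beta(X(\sigma)-y_N-u)}\big)\le Ce^{-bu}.
\end{equation}

\emph{Bounded $\lambda$.} Here (\ref{range}) holds. Take $y=y_N-u$. If $F<y$, then $W<1$ by (\ref{fphi}). On $\cE$ we have $W^2\le W+W_2$, and Lemma 2 gives $\E[W_2/\mu^2]=1+O(N^{-2})$. So for $x\ge2$,
\[
\E\big[(W/\mu-1)^2;\ \cE,\ \mu\ge x\big]\le x^{-1}+\Pp(\mu<x)+O(N^{-2}).
\]
Hence
\begin{equation}\label{low}
\Pp(F<y_N-u)\le C\big(x^{-1}+\Pp(\mu<x)+N^{-2}\big).
\end{equation}

With probability at least $1-N^{-c}$ the graph is good and $\Lambda\le C$. By Lemma 4 and (\ref{low}), $\Pp(F<y_N-u)\le Ce^{-bu}+CN^{-c}$ for $0\le u\le\ln^2N$.

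At $u=\ln^2N$ we need a better bound. We have $e^{bR/2}\le\sum_{|A|\le r}e^{-bh_A}$. By Appendix A the mean $\E\sE_{t_-}$ of this sum is at most $1+e^{2\kappa}$. This is at most $N^C$, since $\lambda$ is bounded.

So $\sP_{t_-}(R\le\ln^{3/2}N)\ge1/2$ outside a set of graphs of probability $N^{-2}$. For these graphs (\ref{sand}) gives $\mu\ge N^2$. By (\ref{low}), $\Pp(F<y_N-\ln^2N)=O(N^{-2})$.

Since $|F|\le CN$, these bounds and (\ref{up}) show that $F-y_N$ is uniformly integrable.

\emph{The case $\lambda\to\infty$.} By passing to subsequences we may treat two ranges separately. If (\ref{range}) holds with $\epsilon=1/20$, then $\Lambda\to\infty$ in probability. Theorem 1(a) and (\ref{up}) give $\E F-y_N\to-\infty$.

Otherwise $\kappa\ge N^{0.45}$ and $P\le C\ln N$. Let $A$ be a set of spins with no adjacent pair. Sum over these spins first, and apply $(\sum x_i)^m\le\sum x_i^m$ to the sum over the remaining spins. By (\ref{sym}),
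\[
\E[Z^m\mid G]\le\exp\Big(btM-\sum_{i\in A}\psi(d_i)\Big).
\]
Jensen's inequality gives $\E[F\mid G]\le tM-b^{-1}\sum_{i\in A}\psi(d_i)$.

By (\ref{asy}), $\psi(d)\ge cs^d/\sqrt{d+1}$. So $\E\Lambda\ge c\kappa/\sqrt P$, while ${\rm Var}\,\Lambda\le C\E\Lambda$ by negative association. With probability tending to one, $\Lambda\ge N^{0.4}$ and all degrees are at most $\ln^2N$.

The spins can then be coloured with $C\ln^3N$ colours so that adjacent spins differ. Some colour class $A$ has $\sum_{i\in A}\psi(d_i)\ge N^{1/3}$. For the other graphs we take $A$ empty. Again $\E F-y_N\to-\infty$.

Finally, $F_\infty=\max X$ satisfies $2F_{2\beta}-F_\beta\le F_\infty\le F_\beta$. So both conclusions pass to $\beta=\infty$.

\begin{theorem}
Let $\alpha>1$, $b<\beta\le\infty$ and $3\le P\le N/2$. Then
\[
\E F_\beta-tM+\frac{\ln N}{2b}
\]
is bounded if and only if $P\ge P_1-O(1)$. It tends to $-\infty$ if $P_1-P\to\infty$.
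\end{theorem}

For bounded $\lambda$ and $\beta<\infty$ we also get the constant term. The left side of Theorem 1(b) is the distribution function of $F-y_N-\beta^{-1}\ln Y$, where $Y$ is an independent exponential variable of mean one. By uniform integrability,
\[
\E F=y_N+\frac{\Gamma'(1)}\beta+\int u\,d\big(e^{-\phi_N(u)}\big)+o(1).
\]

\section{Zero temperature}

Let $\lambda$ be bounded. Let $y$ be an integer with $y\equiv M+1\pmod2$ and $y-y_N$ bounded. Since $F_\infty\equiv M\pmod 2$, we have $|F_\infty-y|\ge1$.

For $\beta>\beta_0>b$,
\[
0\le\beta(F_\beta-F_\infty)\le\beta_0(F_{\beta_0}-F_\infty)\le2\beta_0(F_{\beta_0}-F_{2\beta_0}).
\]
The right side is tight by Theorem 1. Therefore
\[
\lim_{\beta\to\infty}\limsup_{N\to\infty}\big|\E\exp(-e^{\beta(F_\beta-y)})-\Pp(F_\infty<y)\big|=0 .
\]

Now let $\beta\to\infty$ in (\ref{cp}). Since $w\ell\le\min(\ell,1/(\beta-b))$, we have $\E\zeta=O(1/\beta)$. The function $\Theta$ stays bounded. Near $x=1$ it converges uniformly to $e^{b(1-x)}/\sinh b$. Also
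\[
D(b)\to\frac12+\sum_{h<0}e^{bh}=\frac12\coth\frac b2 .
\]
This proves:

\begin{theorem}
Let $\alpha>1$ and $P_1-O(1)\le P\le N/2$. For integers $y\equiv M+1\pmod2$ with $y-y_N$ bounded,
\[
\Pp\big(\max_\sigma X(\sigma)<y\big)=\exp\Big(-\frac{1}{\sinh b}\,e^{-b(y-y_N)-\frac\lambda2\coth\frac b2}\Big)+o(1).
\]
\end{theorem}

\section{Summary}

We have calculated the finite $P$ corrections in the spin-glass phase. The logarithmic formula of \cite{AS} remains true down to $P_1$, where neighbouring configurations have correlation $1-O(\ln N/N)$. Below $P_1$ it fails because of spins with a nearly vanishing local field.

At positive temperature, between $P_2$ and $P_1$, these spins shift the free energy by a diverging amount while its fluctuations stay bounded. Below $P_2$, within (\ref{range}), the randomness of the degrees dominates and the fluctuations are Gaussian.

For a code of rate $1/2$, that is $\alpha=2$, the thresholds are $P_1\approx1.34\ln N$ and $P_2\approx0.82\ln N$ to leading order. The range (\ref{range}) begins near $0.67\ln N$.

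We have not obtained the limit law below the range (\ref{range}), nor at $T=0$ below the window around $P_1$. The paramagnetic and ferromagnetic phases are not treated here.

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix A}

Here we prove the estimates on random sets used above, assuming (\ref{range}).

\emph{Correlations.} The hypergeometric variable $|S_1\cap A|$ is distributed as a sum of independent Bernoulli variables \cite{VM}, say with parameters $p_l$. Its variance is at least $P(1-q^2)/8$, where $q=1-2|A|/N$. So
\[
|K|=\prod_l|1-2p_l|\le e^{-2\sum_lp_l(1-p_l)}\le e^{-P(1-q^2)/4}.
\]

Draw a fixed number $l$ of signs without replacement from a population of size at least $N/3$ and mean $q'$. Inclusion--exclusion over coincidences of indices gives
\begin{equation}\label{samp}
|\E\rho_{i_1}\cdots\rho_{i_l}|\le C_l\big(|q'|+N^{-1/2}\big)^l ,
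\end{equation}
because a block of $j\ge2$ equal indices costs $O(N^{1-j})=O(N^{-j/2})$.

Condition on $P-L$ elements of $S_1$. By Hoeffding's inequality the remaining population has $|q'-q|\le q_0$, except with probability $e^{-cr}$. This proves the second bound in (\ref{K}).

Counting intersections of size one, and using the first bound in (\ref{K}), we get
\begin{equation}\label{pi}
\frac{nP}N\Big(1-\frac{nP}N\Big)\le\pi_n\le\frac{nP}N,\qquad |1-2\pi_n|\le e^{-nP/2N}\qquad(n\le N/2).
\end{equation}
Thus $c\min(1,nP/N)\le\pi_n\le1-c$ for $n\le N/2$. For odd $P$ it follows that $\pi_{N-n}=1-\pi_n\ge c$.

The left side of (\ref{om}) is therefore at most
\[
\begin{array}{ll}
(e^2N^{1/2-\epsilon}/n)^n&\hbox{if } nP/N\le1/\ln N,\\[1mm]
(eP\ln N)^ne^{-cnP}&\hbox{if } 1/\ln N<nP/N\le1,\\[1mm]
\binom Nne^{-cN}&\hbox{if } nP/N>1 .
\end{array}
\]
This proves (\ref{om}) for small $\delta$.

\emph{Good graphs.} For $|A|=n$ we have $\E\sE_{t_-}e^{-bh_A}=(1-(1-s')\pi_n)^M$.

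Suppose $P>\ln^2N$. The sum of this over $1\le|A|\le r$ is at most $\sum_{1\le n\le r}N^ne^{-c\min(nP,N)}$, which is smaller than any power of $N$. Since $g_ig_j\le g_i$ and $d_i\le M$, so are the means of both quantities in (\ref{good}).

Now let $P\le\ln^2N$. By (\ref{pi}),
\[
\E\sE_{t_-}e^{-bh_A}\le(2\kappa/N)^n\qquad(n\le r).
\]
In both cases $\E\sE_{t_-}\sum_{|A|\le r}e^{-bh_A}\le1+e^{2\kappa}$, as used in Section 5.

After weighting by $\sE_{t_-}e^{-bh_A}$, the sets $S_a$ remain independent, with densities at most $1/s'$. Explore a connected $A$ breadth first. This produces a labelled plane tree in which the children of each vertex are split into consecutive groups. Each group lies, with its parent, in some $S_a$, and different groups use different $a$.

There are at most $8^nn!$ such structures. A group of size $l$ costs at most $M(P/N)^{l+1}/s'\le(CP^2/N)^l$. So the first sum in $B$ has mean at most
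\[
\sum_{n\ge2}(16\kappa)^n(CP^2/N)^{n-1}\le C\kappa^2P^2/N .
\]

Similarly, $g_ig_j\le e^{-b(h_i+h_j)}$, and the right side has mean at most $C(\kappa/N)^2$. Under the corresponding weighting, ${\rm dist}(i,j)\le2$ has probability at most $CP^4/N$. Hence
\[
\E\sE_{t_-}B\le C\kappa^2P^4/N+2\kappa/\sqrt N\le CN^{-\epsilon}.
\]
Also $\E\sum_i(1+d_i)s'^{\,d_i}\le CP\kappa$. By Markov's inequality, $G$ is good with probability at least $1-N^{-\epsilon/5}$.

\end{document}
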